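# Three Regimes of Fully Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully decentralized agent sees states, shared rewards and its own actions. In tabular problems this suffices to learn the optimal joint policy about as fast as a centralized learner. We determine what happens under function approximation, when each of $N$ agents has its own class of $M$ candidate value functions, one of which is correct. Centralized training needs $O(\log M)$ episodes. We prove that fully decentralized learning needs $\tilde\Theta(M^{N-1})$, so enumerating the joint policies of one's teammates is essentially optimal. We then let the team try a state $L$ times. A second trial lowers the complexity to $\tilde\Theta(M)$. It stays there up to a threshold and then falls to $\Theta(\log M)$. With $K$ actions per agent and action gap $\Delta$, the threshold is $\min\{K^{N-1},\Delta^{-1/2}\}$ up to a factor $O(N\log K)$. The lower bounds hold for all algorithms, even with full observability, a unique optimal policy and shared randomness.

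## 1 Introduction

Cooperative multi-agent reinforcement learning is usually done by centralized training, in which one learner has access to every agent's actions and model. In *fully decentralized learning*, each agent keeps these to itself. A basic question is how many extra samples this costs. Centralized training is commonly regarded as more sample-efficient (Jiang et al., 2024), yet tabular theory finds little or no difference (Chang et al., 2021; Xu et al., 2026).

Best possible Q-learning (BQL) (Jiang & Lu, 2023) suggests that the same could hold with function approximation. Each agent learns the value of its own action under the best completion by its teammates. If the optimum is unique, acting greedily on these individual values is optimal. Jiang and Lu argue that tabular BQL is as efficient as joint Q-learning, because it only has to see the teammates' *actions* at each state and need not enumerate their *policies*. They then replace the tables with separate neural networks. However, their efficiency argument needs many visits to each state, and in a large state space a state may never recur. Whether any decentralized algorithm remains efficient there was left unresolved.

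We answer this question. Each agent has its own class of $M$ functions containing its best possible value function. The team may try a state $L$ times, where $L=1$ is ordinary online interaction. Let $D=K^{N-1}$ be the number of joint actions of an agent's teammates. For a fixed gap $\Delta\le 1/(24N^2)$ and accuracy $\epsilon\le\Delta/4$, the minimax sample complexity grows with $M$ as follows.

| Training | Trials per state | Sample complexity |
|---|---|---|
| centralized | $L=1$ | $\Theta(\log M)$ |
| decentralized | $L=1$ | $\tilde\Theta(M^{N-1})$ |
| decentralized | $2\le L\le\min\{\frac{D}{8000N},\frac1{2\sqrt\Delta}\}$ | $\tilde\Theta(M)$ |
| decentralized | $L\ge\min\{D,\ 2+\frac{\ln(8D)}{\sqrt\Delta}\}$ | $\Theta(\log M)$ |

Centralized training is therefore exponentially more efficient, already for two agents. To our knowledge, this is the first such separation for learning a team optimum that holds against all decentralized algorithms. For sufficiently small gaps, the linear regime covers every $2\le L<(K-2)^{N-1}$. Hence the requirement behind BQL, that all teammate actions be tried at the same state, is sufficient for the centralized rate and asymptotically necessary as $K$ grows.

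## 2 Method

### 2.1 Preliminaries

There are $N\ge2$ agents, each with $K\ge3$ actions. An episode has $H$ steps, and the finite state space is layered by step. The shared rewards are random and nonnegative, and they sum to at most $1$ along any trajectory. Let $Q(s,\boldsymbol a)$ and $V(s)$ be the optimal joint values. The *best possible value* of agent $i$ is
$$Q_i(s,a_i)=\max_{\boldsymbol a_{-i}}Q(s,a_i,\boldsymbol a_{-i}).$$
We make two assumptions.

* **Gap.** At every state, one joint action $\boldsymbol\pi^*(s)$ exceeds all others in $Q$-value by at least $\Delta\in(0,1]$.
* **Realizability.** Agent $i$ is given a list $\mathcal F_i$ of $M\ge2$ functions $f(s,a_i)\in[0,1]$ that contains $Q_i$. The other agents do not see this list.

Write $v_f(s)=\max_a f(s,a)$, and let $\pi_f$ be greedy for $f$, with ties broken by a fixed rule. As Jiang and Lu observe, $\pi_{Q_i}$ is the $i$-th component of $\boldsymbol\pi^*$.

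Private lists model agents with their own features or networks. Some such asymmetry is needed for the question to have content: agents with common lists and shared random bits could each simulate the centralized learner.

The agents know the parameters and their own indices. Before receiving their lists, they may agree on any protocol and share random bits. Afterwards each observes only states, rewards and its own actions.

In a *round with $L$ trials*, the team selects a step $h$ using common information and plays from a fresh initial state until step $h$. It then plays the rest of the episode $L$ times from the state reached, with independent environment noise. Let $T_L(M)$ be the least number of rounds after which some algorithm, on every instance, outputs individual policies $\hat{\boldsymbol\pi}$ with
$$\mathbb E[V(s_1)-V^{\hat{\boldsymbol\pi}}(s_1)]\le\epsilon .$$
Asymptotic notation refers to $M\to\infty$ with $N,K,H,L,\Delta,\epsilon$ fixed. A tilde hides powers of $\log M$. The bounds are uniform over the size of the state space.

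**Upper bounds.** We learn the steps in reverse order. Let $\lambda_h$ be the law of the state at step $h$ under uniformly random actions. Put $e_h=\mathbb E_{\lambda_h}[V-V^{\hat{\boldsymbol\pi}}]$, with $e_{H+1}=0$. Once the later steps are fixed, let $q(s,\boldsymbol a)$ be the expected return from step $h$. The difference $Q-q$ is nonnegative, and its mean under $\lambda_h$ and uniform actions is $e_{h+1}$. Hence
$$
\begin{aligned}
&\mathbb E_{\lambda_h}\max_{\boldsymbol a}|Q-q|\le K^Ne_{h+1},\\
&e_h\le K^Ne_{h+1}+\mathbb E_{\lambda_h}\big[q(s,\boldsymbol\pi^*(s))-q(s,\hat{\boldsymbol\pi}(s))\big].
\end{aligned}\tag{1}
$$
A *step solver* receives $\tau,\delta>0$ and later policies with $e_{h+1}\le\tau$. With probability at least $1-\delta$ it achieves $e_h\le C\tau$, where $C\ge1$ depends only on $N,K,\Delta$.

**Lemma 2.1.** *Accuracy $\epsilon$ is reached by $H$ calls to a step solver, with $\tau,\delta$ independent of $M$. A centralized learner that sees all lists and actions needs $O(\log M)$ rounds with $L=1$.*

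*Proof.* Use $\tau=\epsilon/(2C^h)$ at step $h$, and $\delta=\epsilon/(2H)$. Then $e_1\le\epsilon/2$ with probability at least $1-\epsilon/2$.

The centralized solver plays uniformly through step $h$ in $n$ episodes and records the returns $y^t$ from that step. It maximizes
$$\frac{K^N}{n}\sum_{t=1}^n y^t\prod_{i}\mathbf 1\{\pi_{f_i}(s^t)=a_i^t\}\tag{2}$$
over the $M^N$ tuples $(f_i)$. This is an unbiased estimate of the tuple's mean $q$-value. By Hoeffding's inequality, $n=O(\log M)$ makes all estimates accurate to $\tau/2$. Then (1) gives $e_h\le(K^N+1)\tau$. ∎

**Lower bounds.** We use one-step games, followed by deterministic reward-free states if $H>1$. There are $S$ equally likely initial states, with $S$ as large as needed. Agent $i$ has a table $\Phi_i$ with $S$ rows and $M$ columns, whose entries are independent and uniform in a set $\mathbb Z_{k_i}$ of its actions. Hidden columns $J_1,\dots,J_N$ are drawn independently and uniformly. The optimal joint action at $s$ is $\boldsymbol u(s)$, where $u_i(s)=\Phi_i(s,J_i)$.

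In our games, $Q_i(s,a_i)$ equals one known constant if $a_i=u_i(s)$ and another otherwise. Each column therefore defines a candidate function, and knowing $\mathcal F_i$ is the same as knowing $\Phi_i$.

After $T$ rounds, draw one more state $s^{T+1}$. The team *errs* if $\hat\pi_1(s^{T+1})\neq u_1(s^{T+1})$, which costs at least $\Delta$. To rule out accuracy $\epsilon\le\Delta/4$, it suffices by averaging to show that every deterministic algorithm errs with probability above $1/4$ on the random instance.

### 2.2 One Trial

We begin with a version of the naive enumeration that Jiang and Lu (2023, Appendix B) set aside as too costly.

**Lemma 2.2.** *For an absolute constant $C_0$ and $\epsilon\le 1$,*
$$T_1(M)\le C_0N^3K^HM^{N-1}\epsilon^{-2}\ln(M/\epsilon).$$

*Proof.* Agents commit to policies in the order $i=N,\dots,1$. In stage $i$, agents $1,\dots,i-1$ run through all $M^{i-1}$ tuples of list indices, playing each tuple greedily for $n$ episodes. Agent $i$ plays uniformly, and committed agents follow their policies.

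By importance weighting, agent $i$ estimates the value of each tuple combined with each of its own $M$ greedy policies. It commits to its part of the best combination. The weighted returns and their second moments are at most $K^H$. By Bernstein's inequality, $n$ of order $N^3K^H\epsilon^{-2}\ln(M/\epsilon)$ makes all estimates accurate to $\epsilon/(4N)$ with probability at least $1-\epsilon/2$. Each stage then lowers the best remaining value by at most $\epsilon/(2N)$. At most $2M^{N-1}n$ episodes are used. ∎

We now show that enumeration cannot be avoided. Assume
$$\rho:=3\Delta\le\frac1{8N^2},\qquad M\ge K^3,\qquad T\le\frac{KM^{N-1}}{100N\rho^2}.\tag{3}$$
Take $k_i=K$. Define $\chi:\mathbb Z_K\to\mathbb R$ by $\chi(0)=1$ and $\chi(b)=-1/(K-1)$ for $b\ne0$. The reward is $(1+y)/2$, where $y\in\{\pm1\}$ has mean
$$\rho\prod_i\chi(a_i-u_i(s)).$$
Then $Q_i(s,a_i)$ equals $(1+\rho)/2$ if $a_i=u_i(s)$, and $(1+\rho/(K-1)^2)/2$ otherwise. The gap is at least $3\rho/8\ge\Delta$.

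Intuitively, an agent receives a signal only when all its teammates follow their hidden columns. Independent guesses achieve this with probability $M^{-(N-1)}$. The difficulty is that past rewards correlate the agents' private histories, so their guesses are not independent.

Let $x_i^t\in\mathbb Z_K^M$ be the row of $\Phi_i$ at the state of round $t$. Appendix A shows that, at a cost of $0.05$ in error probability, we may assume the following:

* The rows $x_i^t$, $t\le T+1$, are independent, uniform and independent of $J$.
* The action $a_i^t$ is a deterministic function of $x_i^1,\dots,x_i^t$ and $y^1,\dots,y^{t-1}$.

Call this process $P$. Let $z_i^t=\chi(a_i^t-x^t_{i,J_i})$, and let $\mu_i^t$ be its average over $x_i^t$ with $J$ and the past fixed. Define
$$\Lambda^t=\prod_i\mu_i^t+\sum_i(z_i^t-\mu_i^t)\prod_{k\ne i}\mu_k^t,\qquad G^t=\prod_iz_i^t-\Lambda^t .$$
Thus $\Lambda^t$ is the part of the signal that depends on at most one current row. Let $\tilde P$ be the process in which $y^t$ has conditional mean $\rho G^t$ instead of $\rho\prod_i z_i^t$. It is well defined because $|G^t|\le3N$.

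Fix a sequence $y\in\{\pm1\}^T$ and feed it to the agents. Write $\mathbb E$ and $\|\cdot\|_r$ for expectations and norms under uniform $(J,x)$. Each $G^t$ averages to zero over $x^t$. So $y$ is uniform under $\tilde P$. Given $y$, the columns $J$ are uniform, and $x^t$ has density $1+\rho y^tG^t$ given $J$ and the earlier rows. We write $\tilde{\mathbb E}_y$ for expectation under this conditional law.

With $\zeta$ a primitive $K$-th root of unity, $\chi(b)=\frac1{K-1}\sum_{m=1}^{K-1}\zeta^{mb}$. For each such $m$, the functions $\zeta^{mx_{i,j}^t}$, $j\le M$, are orthonormal. By Jensen's and Bessel's inequalities, the sum of $(\mu_i^t)^2$ over the $M$ values of $J_i$ is at most $1$. Therefore
$$\mathbb E(\mu_i^t)^2\le1/M.\tag{4}$$
Set $\theta=N\rho$ and $r=1/(1-\theta)$. Then $N\theta\le1/8$ and $r\le2$.

**Lemma 2.3.** *If $t\le T$ and each $w_i\ge0$ is a function of $(J_i,x_i^1,\dots,x_i^t)$, then*
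$$\tilde{\mathbb E}_y\prod_iw_i\le\prod_i\|w_i\|_r.$$

*Proof.* Fix $J$ and the rows before round $t$, and drop the superscript $t$. Let $\varphi_i(x_i)\ge0$ have mean $m_i>0$. (If some mean is zero, all products below vanish.) Put
$$d_i=\mathbb E\Big[\frac{\varphi_i}{m_i}(z_i-\mu_i)\Big],\qquad \mathrm{KL}_i=\mathbb E\Big[\frac{\varphi_i}{m_i}\ln\frac{\varphi_i}{m_i}\Big].$$
Pinsker's inequality gives $d_i^2\le2\,\mathrm{KL}_i$. By independence,
$$\mathbb E\Big[(1+\rho yG)\prod_i\varphi_i\Big]=(1+\rho yR)\prod_im_i,\tag{5}$$
where
$$R=\prod_i(\mu_i+d_i)-\prod_i\mu_i-\sum_id_i\prod_{k\ne i}\mu_k .$$
Both $\mu$ and $\mu+d$ lie in $[-1,1]^N$, so Taylor's theorem gives
$$|R|\le\frac N2\sum_id_i^2,\qquad\text{and}\qquad |R|\le|\mu_1|\frac N2\sum_id_i^2\ \text{ if }d_1=0.\tag{6}$$
By Jensen's inequality under the density $\varphi_i/m_i$,
$$\ln\frac{\|\varphi_i\|_r}{m_i}\ge\frac{r-1}{r}\,\mathrm{KL}_i\ge\frac{\theta d_i^2}2 .$$
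Hence (5) is at most $\prod_im_ie^{\theta d_i^2/2}\le\prod_i\|\varphi_i\|_r$.

We may thus replace each $w_i$ by its $r$-norm over $x_i^t$, which depends only on $J_i$ and the earlier rows of agent $i$. Repeat down to $t=0$, and finish by the independence of the $J_i$ and Jensen's inequality. ∎

Lemma 2.3 loses a small power of $M$. We can remove this loss when one agent is left out, because the second bound in (6) then supplies an extra small factor.

**Lemma 2.4.** *For every $i$ and $t_0\le T$,*
$$\tilde{\mathbb E}_y\prod_{k\ne i}(\mu_k^{t_0})^2\le2M^{-(N-1)}.$$

*Proof.* Take $i=1$. For $k\ne1$ and $0\le t<t_0$, let
$$W_k^t=\mathbb E[(\mu_k^{t_0})^2\mid J_k,x_k^1,\dots,x_k^t].$$
These variables lie in $[0,1]$ and have mean at most $1/M$. Thus $\|W_k^t\|_r\le M^{-(1-\theta)}$ and $\tilde{\mathbb E}_y\prod_{k\ne1}W_k^0\le M^{-(N-1)}$. Also $W_k^{t_0-1}=(\mu_k^{t_0})^2$.

Apply (5) in round $t$ with $\varphi_1=1$ and $\varphi_k=W_k^t$. Put $X_k^t=W_k^{t-1}d_k^2/4\in[0,1]$, with $X_k^t=0$ if $W_k^{t-1}=0$. By (6), Lemma 2.3 and (4),
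$$
\begin{aligned}
\tilde{\mathbb E}_y\prod_{k\ne1}W_k^t-\tilde{\mathbb E}_y\prod_{k\ne1}W_k^{t-1}
&\le2\theta\sum_{k\ne1}\tilde{\mathbb E}_y\Big[|\mu_1^t|\,X_k^t\prod_{l\ne1,k}W_l^{t-1}\Big]\\
&\le2\theta M^{-1/2}M^{-(N-2)(1-\theta)}\sum_{k\ne1}(\mathbb EX_k^t)^{1-\theta}.
\end{aligned}
$$
The bound $d_k^2\le2\,\mathrm{KL}_k$ gives
$$\mathbb EX_k^t\le\mathbb E[W_k^t\ln W_k^t-W_k^{t-1}\ln W_k^{t-1}].$$
Telescoping and concavity yield $\sum_t\mathbb EX_k^t\le\mathbb E[-W_k^0\ln W_k^0]\le(\ln M)/M$. By Hölder's inequality,
$$\sum_t(\mathbb EX_k^t)^{1-\theta}\le T^\theta M^{-(1-\theta)}\ln M .$$
By (3), $T\le M^N/\rho^2$. Since $\rho\ln(1/\rho)\le\frac2e\sqrt\rho$, we get $T^\theta\le M^{1/8}\rho^{-2N\rho}\le2M^{1/8}$. The increments therefore sum to at most
$$2N\theta\,M^{-1/2}\,T^\theta M^{-(N-1)(1-\theta)}\ln M\le\tfrac12M^{-1/4}(\ln M)\,M^{-(N-1)}\le M^{-(N-1)}.\qquad∎$$

**Lemma 2.5.** *Under (3), the team errs with probability above $1/4$.*

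*Proof.* Under $\tilde P$, the rows $x^t$ are uniform given $J$ and the earlier rounds. Since $\chi^2=\frac1{K-1}+\frac{K-2}{K-1}\chi$, the conditional mean of $(\Lambda^t)^2$ is
$$\prod_i(\mu_i^t)^2+\sum_i\mathrm{Var}(z_i^t)\prod_{k\ne i}(\mu_k^t)^2\le\sum_i\Big(\frac1{K-1}+|\mu_i^t|\Big)\prod_{k\ne i}(\mu_k^t)^2 .$$
Use Lemma 2.4 for the first term in the bracket and Lemma 2.3 for the second. As $M\ge K^3$,
$$\mathbb E_{\tilde P}(\Lambda^t)^2\le\frac{N}{M^{N-1}}\Big(\frac2{K-1}+M^{-3/8}\Big)\le\frac{4N}{KM^{N-1}}.$$
By the chain rule, bounding each Bernoulli divergence by the chi-square divergence,
$$\mathrm{KL}(\tilde P\|P)\le\frac{\rho^2}{1-\rho^2}\sum_{t\le T}\mathbb E_{\tilde P}(\Lambda^t)^2\le\frac1{20}.$$
The total variation distance is therefore below $0.16$.

Under $\tilde P$, agent 1 is correct in round $T+1$ with probability $\frac1K+\frac{K-1}K\mathbb E_{\tilde P}\mu_1^{T+1}$. By Lemma 2.3 and (4), this is at most $\frac13+M^{-1/2}<0.53$. In the original game it is thus correct with probability below $0.53+0.16+0.05<3/4$. ∎

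Lemmas 2.2 and 2.5 give the first regime.

**Theorem 2.6.** *Let $\Delta\le1/(24N^2)$ and $\epsilon\le\Delta/4$. For $M\ge K^3$,*
$$T_1(M)>\frac{KM^{N-1}}{900N\Delta^2}.$$
*Consequently $T_1(M)=\tilde\Theta(M^{N-1})$.*

For $H=1$ and $\epsilon=\Delta/4$, the two bounds also match in $K$ and $\epsilon$, up to an absolute constant times $N^4\ln(M/\epsilon)$. Moreover, $Q_i$ is one coordinate of the vector $(f(s,a_i))_{f\in\mathcal F_i}$. Linear approximation with $d$ private features therefore also requires $\Omega(d^{N-1})$ episodes.

### 2.3 A Few Trials

A second trial lets an agent signal through the correlation of two returns.

**Lemma 2.7.** *For $L\ge2$, $T_L(M)=O(M\log^2M)$.*

*Proof.* We construct a step solver. Let $\iota_i=\mathbb E\,\mathrm{Var}_{a_i}q(s,\boldsymbol a)$, with $s\sim\lambda_h$ and uniform actions. In a *quiet round*, each agent draws a uniform action at step $h$ and uses it in both trials. An *$i$-round* is the same, except that agent $i$ redraws its action for the second trial. All agents see the product of the two returns. Its mean in a quiet round exceeds its mean in an $i$-round by exactly $\iota_i$.

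Put $\iota=\tau^2/(12N^2K^N)$. In $O(1)$ rounds, the agents obtain common estimates of all $\iota_i$ to within $\iota$. Call agent $i$ *audible* if its estimate is at least $2\iota$. Audible agents have $\iota_i\ge\iota$, and the others have $\iota_i\le3\iota$.

The inaudible agents commit to a constant action at step $h$. Changing the policy of agent $i$ at this step changes the mean $q$-value by at most
$$2\,\mathbb E_{\lambda_h}\max_{\boldsymbol a}|q-\mathbb E_{a_i}q|\le2\sqrt{K^N\iota_i}.$$
These commitments therefore cost at most $\tau$ in total.

An audible agent $i$ sends a bit by choosing the order of two blocks, one of $n'$ quiet rounds and one of $n'$ $i$-rounds. Its teammates behave identically in both blocks. Everyone decodes by comparing the block sums, with error probability at most $e^{-n'\iota^2}$ by Hoeffding's inequality.

The audible agents now collect the $n=O(\log M)$ episodes for estimator (2), restricted to themselves. They broadcast the at most $NMn$ indicators appearing in it, using $n'=O(\log M)$. All then compute the same maximizer. By (1), $e_h\le(K^N+2)\tau$. ∎

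For the lower bound, we need rewards that reveal nothing in $L$ trials about any *single* agent's optimal action. Let $\mathcal U=\prod_i\mathbb Z_{k_i}$. Call $c:\mathcal U\to\mathbb R$ *balanced* if $c(\boldsymbol u)=\sum_ic_i(u_i)$, where every $c_i$ has mean zero.

A finitely supported law of $(\boldsymbol u,g)\in\mathcal U\times[0,1]^{\mathcal U}$ is *blind* if:

1. $\boldsymbol u$ is uniform;
2. $g_{\boldsymbol u}=0$, and $g_{\boldsymbol a}\ge\Delta$ for $\boldsymbol a\ne\boldsymbol u$;
3. $\mathbb E[c(\boldsymbol u)p(g)]=0$ for all balanced $c$ and all polynomials $p$ of degree at most $L$.

Given condition 1, condition 3 says that $\mathbb E[p(g)\mid u_i]=\mathbb E\,p(g)$ for every $i$. Condition 1 can always be arranged last, by translating $\boldsymbol u$ and the indices of $g$ by a common uniform element of $\mathcal U$.

**Lemma 2.8.** *A blind law exists in each of the following cases.*

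*(a) $L\le\min\{D/(8000N),\,1/(2\sqrt\Delta)\}$, with $k_1=k_2=K-1$ and $k_i=K$ for $i>2$.*

*(b) $L<(K-2)^{N-1}$ and $\Delta\le\Delta_0$, with all $k_i=K-1$. Here $\Delta_0>0$ depends only on $N$ and $K$.*

*Proof.* Case (b) is proved in Appendix B. We prove (a) in three steps.

*Step 1: imitating the value zero.* Rescale the Chebyshev polynomial of degree $L$ to $[\Delta,1]$, and let $x_0,\dots,x_L$ be its extremal points. Lagrange interpolation gives $p(0)=\sum_j\ell_jp(x_j)$ whenever $\deg p\le L$. The weights sum to $1$ and alternate in sign. Taking $p$ to be the Chebyshev polynomial itself shows
$$\sum_j|\ell_j|=\cosh(2L\operatorname{artanh}\sqrt\Delta)\le\cosh(1.1)<2 .$$
Add equal mass at $1$ to the positive and negative parts. This gives probability laws $\beta_{+1},\beta_{-1}$ on $[\Delta,1]$ with
$$p(0)=\tfrac32\,\mathbb E_{\beta_{+1}}p-\tfrac12\,\mathbb E_{\beta_{-1}}p\qquad(\deg p\le L).\tag{7}$$

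Call $(\boldsymbol u,\sigma)$ *admissible* if $\sigma_{\boldsymbol u}=2$ and $\sigma_{\boldsymbol a}\in\{\pm1\}$ for $\boldsymbol a\ne\boldsymbol u$. Given such a pair, set $g_{\boldsymbol u}=0$ and draw the other $g_{\boldsymbol a}\sim\beta_{\sigma_{\boldsymbol a}}$ independently. For $n\le L$, the conditional mean of $g_{\boldsymbol a}^n$ is
$$\tfrac{1+\sigma_{\boldsymbol a}}2\,\mathbb E_{\beta_{+1}}x^n+\tfrac{1-\sigma_{\boldsymbol a}}2\,\mathbb E_{\beta_{-1}}x^n,$$
and by (7) this includes $\boldsymbol a=\boldsymbol u$. So the conditional mean of any $p(g)$ of degree at most $L$ is a multilinear polynomial in $\sigma$ of degree at most $L$, with coefficients independent of $\boldsymbol u$.

Write $\sigma^A=\prod_{\boldsymbol a\in A}\sigma_{\boldsymbol a}$. It now suffices to find a law on admissible pairs with $\mathbb E[c(\boldsymbol u)\sigma^A]=0$ for all balanced $c$ and all $A\subseteq\mathcal U$ with $|A|\le L$.

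*Step 2: duality.* Suppose no such law exists. Strictly separating the origin from a finite convex hull gives balanced functions $c_A$, zero for $|A|>L$, such that
$$p_{\boldsymbol u}(\sigma)=\sum_Ac_A(\boldsymbol u)\sigma^A>0$$
on all admissible pairs. Average over translations and rescale, so that every $p_{\boldsymbol u}$ has mean $1$ over its uniform signs. Its Fourier coefficients are
$$\hat p_{\boldsymbol u}(A)=c_A(\boldsymbol u)+2c_{A\cup\{\boldsymbol u\}}(\boldsymbol u)\qquad(\boldsymbol u\notin A).\tag{8}$$

We use two facts about functions on the uniform Boolean cube (O'Donnell, 2014, Chapter 9):

* $\sum_A\eta^{|A|}\hat p(A)^2\le\|p\|_{1+\eta}^2$ for $0<\eta\le1$;
* $\|p\|_2\le e^L\|p\|_1$ if $\deg p\le L$.

Take $\eta=l/L$ with $1\le l\le L$. Jensen's inequality under the density $p_{\boldsymbol u}$ gives $\mathbb Ep_{\boldsymbol u}^{1+\eta}\le(\mathbb Ep_{\boldsymbol u}^2)^\eta\le e^{2l}$. Therefore, with $\boldsymbol u$ uniform,
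$$b_l:=\Big(\mathbb E_{\boldsymbol u}\sum_{|A|=l,\ \boldsymbol u\notin A}\hat p_{\boldsymbol u}(A)^2\Big)^{1/2}\le(L/l)^{l/2}e^{2l}.$$

*Step 3: a contradiction.* Define
$$\alpha_l^2=\sum_{|A|=l}\mathbb E_{\boldsymbol u}c_A(\boldsymbol u)^2,\qquad\gamma_l^2=\sum_{|A|=l}\mathbb E_{\boldsymbol u}\big[c_A(\boldsymbol u)^2\,\mathbf 1\{\boldsymbol u\in A\}\big].$$
A balanced function satisfies $c(\boldsymbol u)^2\le N\sum_ic_i(u_i)^2\le NK\,\mathbb Ec^2$. Hence
$$\gamma_l\le\sqrt{l\kappa}\,\alpha_l\le\alpha_l/2,\qquad\text{where }\kappa=\frac{NK}{|\mathcal U|}\le\frac{9N}{4D}.$$
By (8) and the triangle inequality, $\alpha_l\le\gamma_l+b_l+2\gamma_{l+1}$. Together these give
$$2\gamma_l\le4\sqrt{l\kappa}\,(b_l+2\gamma_{l+1}).$$
Since $\gamma_{L+1}=0$ and $4e^2\sqrt{\kappa L}<1/2$,
$$2\gamma_1\le\sum_{l=1}^L4^l\sqrt{l!\,\kappa^l}\;b_l\le\sum_{l=1}^L\big(4e^2\sqrt{\kappa L}\big)^l<1 .$$
But $c_\emptyset$ has mean zero, so (8) gives $1=\mathbb E_{\boldsymbol u}\hat p_{\boldsymbol u}(\emptyset)=2\,\mathbb E_{\boldsymbol u}c_{\{\boldsymbol u\}}(\boldsymbol u)\le2\gamma_1$. ∎

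**Lemma 2.9.** *In either case of Lemma 2.8, accuracy $\epsilon\le\Delta/4$ in $T$ rounds requires*
$$TL+1>\frac{M}{13N^2\ln K}.$$
*This holds even if all actions are revealed after each trial.*

*Proof.* Each agent with $k_i=K-1$ has one remaining action, which we call *safe*. Independently at each state, draw $g(s)$ from the blind law conditioned on $\boldsymbol u(s)$. Rewards are Bernoulli. Their mean is $1-g_{\boldsymbol a}(s)$ for $\boldsymbol a\in\mathcal U$, and $1-\Delta$ if anyone plays safe. Every agent has a teammate with a safe action, so
$$Q_i(s,a_i)=1-\Delta\,\mathbf 1\{a_i\ne u_i(s)\}.$$
Both assumptions of Section 2.1 hold.

Condition on $s^1,\dots,s^{T+1}$, and suppose they are distinct. The *transcript* $\omega$ consists of all actions and rewards, including the actions at $s^{T+1}$. Let $E_i$ be the set of tables with which agent $i$ would take its recorded actions, given the preceding parts of $\omega$. Let $\mathrm{vol}(E_i)$ be the fraction of all tables that lie in $E_i$.

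Let $\Gamma_t(\boldsymbol u)$ be the probability of the rewards of round $t$ when its recorded actions are played and $\boldsymbol u(s^t)=\boldsymbol u$. It is the conditional mean of a product of at most $L$ affine functions of $g(s^t)$. By blindness, its average given any one coordinate $u_i$ equals its overall average $\bar\Gamma_t$.

Let $P_0$ be the process in which each $g(s)$ is drawn from its marginal law, independently of the tables. Then
$$P_0(\omega)=\prod_i\mathrm{vol}(E_i)\prod_t\bar\Gamma_t,$$
and given $\omega$ the tables are independent and uniform on the sets $E_i$.

Fix $J$ and a transcript with $P_0(\omega)>0$. Let $\xi_i$ be the density, relative to uniform, of column $J_i$ of a uniform element of $E_i$. Let $\nu$ be the law of the $N$ hidden columns with density $\prod_t\Gamma_t(\boldsymbol u(s^t))/\bar\Gamma_t$. Each single column is uniform under $\nu$, so $\nu(\text{err})\ge1-1/(K-1)\ge1/2$. Using $\prod_i\xi_i\ge1-\sum_i(1-\xi_i)_+$, we obtain in the true process
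$$\Pr(\omega,\text{err}\mid J)=P_0(\omega)\,\mathbb E_\nu\Big[\mathbf 1_{\text{err}}\prod_i\xi_i\Big]\ge P_0(\omega)\Big(\frac12-\sum_i\mathrm{TV}_i\Big),\tag{9}$$
where $\mathrm{TV}_i$ is the total variation distance of $\xi_i$ from uniform.

By subadditivity of entropy, the divergences of the $M$ columns from uniform sum to at most $\ln(1/\mathrm{vol}(E_i))$. Under $P_0$, a reward carries no information about the tables beyond the preceding transcript, and an action carries at most $\ln K$. Thus
$$\mathbb E_{P_0}\sum_i\ln\frac1{\mathrm{vol}(E_i)}=I_{P_0}(\Phi;\omega)\le N(TL+1)\ln K .$$
Sum (9) over $\omega$ and average over $J$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\Pr(\text{err})\ge\frac12-N\sqrt{\frac{(TL+1)\ln K}{2M}} .$$
If the claimed bound fails, this exceeds $0.3$. For large $S$ the states are distinct with probability at least $0.9$, so the team errs with probability above $1/4$. ∎

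Lemmas 2.7–2.9 give the second regime.

**Theorem 2.10.** *Let $\epsilon\le\Delta/4$ and $L\ge2$. Then $T_L(M)=\tilde\Theta(M)$ whenever $L\le\min\{D/(8000N),\,1/(2\sqrt\Delta)\}$. The same holds whenever $L<(K-2)^{N-1}$ and $\Delta\le\Delta_0(N,K)$.*

### 2.4 Best Possible Selection

With more trials, an agent can test its own candidates without learning anything about the other lists. It tests whether a claimed value is attained by some teammate action, which takes fewer trials than estimating the maximum.

Call a polynomial $\psi$ in $D$ variables a *witness* if $\psi(g)\le0$ whenever some coordinate of $g$ is zero, and $\psi(g)\ge1$ on $[\Delta/3,1]^D$.

**Lemma 2.11.** *There is a witness of degree at most $\min\{D,\ 2+\ln(8D)/\sqrt\Delta\}$.*

*Proof.* The product $\prod_b(3g_b/\Delta)$ is a witness of degree $D$.

For the other bound, let $m=\lceil\ln(8D)/(2\sqrt\Delta)\rceil$. Let $p$ be the Chebyshev polynomial of degree $m$, rescaled to $[\Delta/3,1]$ and normalized so that $p(0)=1$. On that interval,
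$$|p|\le\frac1{\cosh(2m\operatorname{artanh}\sqrt{\Delta/3})}\le2e^{-2m\sqrt{\Delta/3}}\le\frac1{\sqrt{2D}} .$$
So $2-2\sum_bp(g_b)^2$ is a witness of degree $2m$. ∎

Fix a witness of degree at most $L$, with its variables indexed by the teammates' joint actions $b$. For $f,f'\in\mathcal F_i$, define
$$
\begin{aligned}
Z(f,f')&=\mathbb E_{\lambda_h}\Big[\mathbf 1\{v_f(s)\ge f'(s,\pi_f(s))+\Delta/3\}\;\psi\big((v_f(s)-Q(s,\pi_f(s),b))_b\big)\Big],\\
B(f,f')&=\Pr_{\lambda_h}\big(v_{f'}(s)\ge v_f(s)+\Delta/3\big).
\end{aligned}
$$
The first quantity detects values that cannot be attained. The second measures how often $f'$ promises more than $f$.

To estimate $Z$, take each action $a$ of agent $i$ and each monomial $g_{b_1}\cdots g_{b_l}$ of $\psi$. The team devotes a block of rounds to this pair. In each round it reaches step $h$ by uniform play and uses $(a,b_j)$ in trial $j$, obtaining return $y_j$.

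Given $s$, the returns are independent. So $\prod_j(v_f(s)-y_j)\in[-1,1]$ is unbiased for $\prod_j(v_f(s)-q(s,a,b_j))$. Multiply it by $\mathbf 1\{\pi_f(s)=a\}$ and by the indicator in $Z$, and combine the block averages with the coefficients of $\psi$. The result $\hat Z$ is unbiased for $Z$ with $q$ in place of $Q$. The same data serve all $M^2$ pairs and also give empirical frequencies $\hat B$.

The polynomial $\psi$ is Lipschitz on $[-1,1]^D$. By (1) and Hoeffding's inequality, if $e_{h+1}\le\tau$, then $O(\log M)$ rounds ensure
$$|\hat Z-Z|\le C_1\tau,\qquad|\hat B-B|\le\tau\tag{10}$$
for all pairs and all agents, with probability at least $1-\delta$. Here $C_1$ is a known constant depending only on $N,K,\Delta$.

> **Algorithm 1: Best possible selection for agent $i$ at step $h$**
>
> 1. Take part in the blocks of every agent, and compute $\hat Z$ and $\hat B$ on $\mathcal F_i$.
> 2. Call $f$ *possible* if $\hat Z(f,f')\le C_1\tau$ for all $f'\in\mathcal F_i$.
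> 3. Choose a possible $\hat f$ minimizing $\max_{f'\text{ possible}}\hat B(\hat f,f')$. If none is possible, choose arbitrarily.
> 4. Use $\pi_{\hat f}$ at step $h$.

**Lemma 2.12.** *Algorithm 1 is a step solver.*

*Proof.* Assume (10). For $f=Q_i$, some argument of $\psi$ is zero at every state. Hence $Z(Q_i,f')\le0$ for all $f'$, and $Q_i$ is possible.

Let $f$ be possible. On the event in the definition of $Z(f,Q_i)$, all arguments of $\psi$ lie in $[\Delta/3,1]$. Therefore
$$\Pr_{\lambda_h}\big(v_f(s)\ge Q_i(s,\pi_f(s))+\Delta/3\big)\le Z(f,Q_i)\le2C_1\tau .\tag{11}$$
Since $v_{Q_i}(s)=V(s)\ge Q_i(s,\pi_f(s))$, it follows that $B(Q_i,f)\le2C_1\tau$ for every possible $f$. The choice in line 3 then gives $B(\hat f,Q_i)\le(2C_1+2)\tau$.

Combine this with (11) for $\hat f$. Outside a set of states of probability $(4C_1+2)\tau$,
$$Q_i(s,\pi_{\hat f}(s))>v_{\hat f}(s)-\Delta/3>V(s)-2\Delta/3 .$$
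By the gap assumption, $\pi_{\hat f}(s)=\pi_i^*(s)$ at these states. A union bound over the agents and (1) give $e_h\le(K^N+N(4C_1+2))\tau$. ∎

Logarithmic growth is necessary even for centralized learners. Take $m=\lfloor\log_2M\rfloor$ equally likely states with independent uniform bits $u(s)$. Pay $\Delta$ for the joint action $(u(s),0,\dots,0)$ and zero otherwise. Agent 1 needs $2^m\le M$ candidates, and each other agent needs one. Fewer than $m/2$ rounds leave more than half the states unseen, so the expected loss exceeds $\Delta/4$.

Together with Lemmas 2.1, 2.11 and 2.12, this gives the third regime.

**Theorem 2.13.** *If $\epsilon\le\Delta/4$ and $L\ge\min\{D,\ 2+\ln(8D)/\sqrt\Delta\}$, then $T_L(M)=\Theta(\log M)$.*

## 3 Related Work

The individual value $Q_i$ goes back to distributed Q-learning (Lauer & Riedmiller, 2000), which learns it in deterministic environments. Jiang and Lu (2023) gave an operator converging to it in stochastic environments, and Algorithm 1 adapts their plan of covering all teammate actions. Other tabular methods reach a team optimum through coordinated schedules or randomized policy search (Brafman & Tennenholtz, 2003; Yongacoglu et al., 2019; Chang et al., 2021; Xu et al., 2026). Their guarantees rely on repeated visits to states, so they are consistent with our lower bounds. Independent function approximation has been studied for learning equilibria (Cui et al., 2023; Wang et al., 2023), which need not be optimal for the team. Foster et al. (2023) proved hardness of independent no-regret learning in general-sum games. Our games have a shared reward and are easy for a centralized learner. Resets are also known to help a single agent (Mhammedi et al., 2024).

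Several of our tools come from earlier work. The upper bounds use backward policy search (Bagnell et al., 2003), trajectory reweighting (Kearns et al., 1999) and signalling through rewards (Boursier & Perchet, 2019). Algorithm 1 combines optimistic elimination (Jiang et al., 2017) with pairwise tests (Xie & Jiang, 2021). Hidden coordinates and correlations are standard in communication lower bounds (Shamir, 2014; Dagan & Shamir, 2018; Hadar et al., 2019), and Lemma 2.9 is an information argument in the style of Bar-Yossef et al. (2004). Counting communicated bits cannot give Theorem 2.6 for $N\ge3$, because $\tilde O(M)$ bits suffice to evaluate (2). Lemma 2.3 is an adaptive form of the tensorization of hypercontractivity (Ahlswede & Gács, 1976). Lemma 2.8 uses moment matching (Lepski et al., 1999) and a duality argument with nonnegative polynomials related to that of O'Donnell and Zhao (2018).

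## 4 Conclusion

With individual function classes, the cost of fully decentralized learning depends on how often the team can try the same state. The sample complexity is $M^{N-1}$ with one trial, $M$ with a few, and $\log M$ beyond a threshold, up to logarithmic factors in the first two cases. In particular, no online decentralized algorithm can match centralized training in general, even when every agent can represent its best possible value exactly.

The results concern worst-case growth in $M$ over large state spaces. The constants in our upper bounds are exponential in the horizon and, in the third regime, in the degree of the witness. The second threshold is located within a factor $O(N\log K)$ in general, and between $(K-2)^{N-1}$ and $K^{N-1}$ for small gaps. Its exact value remains open.

## References

Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

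Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. *NeurIPS*, 2003.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

Brafman, R. and Tennenholtz, M. Learning to coordinate efficiently: A model-based approach. *JAIR*, 2003.

Chang, W., Jafarnia-Jahromi, M., and Jain, R. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.

Cui, Q., Zhang, K., and Du, S. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. *COLT*, 2023.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

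Foster, D., Golowich, N., and Kakade, S. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.

Jiang, J. and Lu, Z. Best possible Q-learning. arXiv:2302.01188, 2023.

Jiang, J., Su, K., and Lu, Z. Fully decentralized cooperative multi-agent reinforcement learning: A survey. arXiv:2401.04934, 2024.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

Lauer, M. and Riedmiller, M. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*, 2000.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

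Mhammedi, Z., Foster, D., and Rakhlin, A. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O'Donnell, R. and Zhao, Y. On closeness to $k$-wise uniformity. *RANDOM*, 2018.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

Wang, Y., Liu, Q., Bai, Y., and Jin, C. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*, 2023.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.

Xu, L., Bi, K., and Chang, W. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

Yongacoglu, B., Arslan, G., and Yüksel, S. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. arXiv:1903.05812, 2019.

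## A Reduction to Independent Rows

In Section 2.2 an agent knows its whole table in advance. We show that this gives a vanishing advantage as $S\to\infty$.

Fix a deterministic algorithm. Let the history $\mathcal H^t$ consist of $J$ and the states, rows, actions and rewards of the first $t$ rounds. Condition on $\mathcal H^{t-1}$, $s^t$ and $x^t$. The likelihood of the rewards depends on the tables only through recorded quantities. The tables are therefore conditionally independent, and $\Phi_i$ is uniform among the tables consistent with agent $i$'s rows and earlier actions.

It follows that the actions $a_i^t$ are conditionally independent. The law of each depends only on the states, the earlier rewards, and that agent's rows and earlier actions. Extend these laws arbitrarily to inconsistent histories.

Define an ideal process with the same action and reward laws, but with each $x^t$ drawn uniformly and independently. The rows of the tables are independent a priori, so the chain rule gives
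$$\mathrm{KL}(\text{true}\,\|\,\text{ideal})=\sum_{t=1}^{T+1}\frac1S\sum_sI(\Phi(s,\cdot);\mathcal H^{t-1})\le\frac{T+1}{S}\,I(\Phi;\mathcal H^T).$$
The states and $J$ are jointly independent of $\Phi$. Hence
$$I(\Phi;\mathcal H^T)\le T\big(N(M+1)\ln K+\ln2\big),$$
which does not depend on $S$. For large $S$, the two processes are within $0.05$ in total variation, uniformly over algorithms.

Finally, realize the ideal action laws with independent private coins, and condition on these coins and on the state sequence. The ideal process is then a mixture of processes $P$ of the form used in Section 2.2. ∎

## B Blind Laws for Small Gaps

We prove Lemma 2.8(b). Put $k=K-1$. It suffices to treat $L=(k-1)^{N-1}-1$. Let $F_{\boldsymbol u}$ be the set of $g\in[0,1]^{\mathcal U}$ whose only zero coordinate is $\boldsymbol u$.

We seek a finitely supported law with $g\in F_{\boldsymbol u}$ that satisfies condition 3 of blindness. The smallest positive coordinate in its support can then serve as $\Delta_0$.

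Suppose there is no such law. Consider the vectors $(c(\boldsymbol u)p(g))_{c,p}$ with $g\in F_{\boldsymbol u}$, where $c$ ranges over a basis of the balanced functions and $p$ over the monomials of degree at most $L$. Their convex hull omits the origin. A nonempty finite-dimensional convex set that omits the origin admits a linear functional that is nonnegative on it and positive somewhere on it (Rockafellar, 1970, Theorem 11.3). We thus obtain polynomials
$$P_{\boldsymbol u}(g)=\sum_pc_p(\boldsymbol u)\,p(g)$$
with balanced coefficients $c_p$. Each $P_{\boldsymbol u}$ is nonnegative on $F_{\boldsymbol u}$, hence on its closure, and some $P_{\boldsymbol u}$ is positive somewhere on $F_{\boldsymbol u}$.

A *matching* is a set $Y$ of $k$ joint actions in which each agent uses each element of $\mathbb Z_k$ once. Balanced functions sum to zero over a matching, so $\sum_{\boldsymbol u\in Y}P_{\boldsymbol u}=0$. On the face of the cube where all coordinates in $Y$ vanish, every summand is nonnegative and therefore zero. Consequently, for $\boldsymbol u\in Y$, every monomial of $P_{\boldsymbol u}$ contains a variable indexed by $Y$.

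Fix $\boldsymbol u$. Identify the joint actions that differ from $\boldsymbol u$ in every coordinate with $\mathbb Z_{k-1}^N$. The cosets of the diagonal partition them into $(k-1)^{N-1}$ sets, each of which forms a matching together with $\boldsymbol u$. A monomial of $P_{\boldsymbol u}$ that avoids $g_{\boldsymbol u}$ must contain a variable from each of these disjoint sets, so its degree would exceed $L$.

Hence every monomial of $P_{\boldsymbol u}$ contains $g_{\boldsymbol u}$, and $P_{\boldsymbol u}$ vanishes on $F_{\boldsymbol u}$. This holds for every $\boldsymbol u$, a contradiction. ∎
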